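# The Price of Local Misspecification in Model-based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an offline learner must lose when its dynamics class is accurate only where a good policy goes. Let $\epsilon$ be the total-variation error of the best model, averaged over that policy's occupancy, and let $\chi=\gamma\epsilon/(1-\gamma)^2$. Suppose that value functions are realizable, the data distribution is known, and the policy is covered. In large state spaces the minimax regret still has an error floor of $V_{\max}\,\chi/(1+\chi)$, up to a factor that tends to one, and a new pessimistic algorithm attains it. Local error therefore costs a full horizon factor more than the simulation lemma suggests. We also prove that all five error terms in the safe policy improvement theorem of Dong, Flet-Berliac, Nie and Brunskill (2023) are minimax optimal. Finally, without an estimate of the data distribution, learning is possible at $\epsilon=0$ and impossible at every $\epsilon>0$.

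## 1 Introduction

A dynamics model used in offline reinforcement learning (RL) is rarely accurate everywhere. Dong et al. (2023) showed that it need not be. They select a model and a policy together, and compete with any policy whose own state-action distribution is well described by some model in the class. With $V_{\max}=1$ and $H=1/(1-\gamma)$, their regret is of order

$$H^2\epsilon_\rho+H\epsilon_\mu+H\zeta\epsilon_b+H\epsilon_V+H\sqrt{\zeta\log N/n}.\tag{1}$$

Here $\epsilon_\rho$ is the local dynamics error and $\epsilon_\mu$ is the mass left uncovered at density-ratio threshold $\zeta$. The remaining terms involve the error $\epsilon_b$ of the estimated data distribution, a local value error $\epsilon_V$, the class size $N$ and the sample size $n$.

The first term looks loose. By the simulation lemma, the right model predicts the comparator's value to within $H\epsilon_\rho$. The second factor of $H$ enters when the model's occupancy is used in place of the true one, and one might expect a better algorithm to avoid it.

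No algorithm can. The reason is that *local accuracy is not preserved by averaging*. A model may have local error $\epsilon_\rho$ for every member of a family of environments, and local error of order $H\epsilon_\rho$ for their average. When the data rarely contain the same state twice, a random member of the family can be indistinguishable from the average.

We make three contributions.

First, we find the error floor with its sharp constant and its dependence on $\epsilon_\rho$ (Theorem 4). It is $\chi/(1+\chi)$ with $\chi=\gamma H^2\epsilon_\rho$. The upper bound rests on a sharp inequality for averages of environments (Lemma 1).

Second, we prove that no term of (1) can be improved by more than a constant under the assumptions of Dong et al. (Theorem 5). We also give the minimax rate when values are realizable and the model has worst-case error $\bar\epsilon$. The dynamics term becomes $H^2\epsilon_\rho\bar\epsilon$, so errors at states that no policy visits multiply the local error.

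Third, we show that the estimate of the data distribution is essential (Theorem 6). Without it, the error floor jumps from zero to a constant as soon as $\epsilon_\rho$ is positive.

## 2 Related Works

The closest work is Dong et al. (2023), who prove (1). They also show that algorithms which fit one model and then plan in it can be suboptimal. Their bound has no matching lower bound for general algorithms, and we know of no later one. Liu et al. (2025) select among models for off-policy evaluation, with guarantees that assume the true model is a candidate. Lobel and Parr (2024) prove the sharp simulation lemma: a uniform error $\epsilon$ changes values by at most $\gamma H\epsilon/(1+\gamma H\epsilon)$. Our floor is this expression at $\epsilon=H\epsilon_\rho$.

Our hard instances use the planted subsets and unreachable data of Foster et al. (2022), developed further by Jia et al. (2024). Foster et al. plant a constant fraction of the states. That corresponds to a local error of order $1/H$, where the simulation lemma is already uninformative. We obtain constant regret at local error $1/H^2$. Xi and Xie (2026) also use the absence of repeated states to force a horizon factor, in the sample complexity of a well-specified problem. Amortila et al. (2023) find optimal approximation factors for linear value estimation. Lower bounds like ours for the coverage term and the $\sqrt{H/n}$ term are known in tabular problems (Kidambi et al. 2020; Rashidinejad et al. 2021). We include short proofs for our setting.

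Our algorithm has the form of the minimax value bounds of Jiang and Huang (2020), with the joint search and coverage penalty of Dong et al. Its new ingredient is the choice of weights. That choice follows Le Cam's (1973) principle that testing against a family amounts to testing against its convex hull. We also adapt the total-variance argument of Azar et al. (2013). Products of errors are familiar from doubly robust estimation (Kallus and Uehara 2020).

| Result | Value class | Dynamics term | Statistical term |
|---|---|---|---|
| Dong et al. (2023) | local error | $O(H^2\epsilon_\rho)$ | $O(H\sqrt{\zeta\log N/n})$ |
| Theorem 5(a) | local error | $\Theta(H^2\epsilon_\rho)$ | $\Theta(H\sqrt{\zeta\log N/n})$ |
| Theorem 5(b) | realizable | $\Theta(H^2\epsilon_\rho\bar\epsilon)$ | $\Theta(\sqrt{H\zeta\log N/n})$ |
| Theorem 4 | realizable | $(1-o(1))\,\chi/(1+\chi)$ | $O(\sqrt{H\zeta\log N/n})$ |

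Table 1: Regret bounds in units of $V_{\max}$, each capped at one.

## 3 Problem Setup

We consider finite MDPs with discount $\gamma\in(0,1)$ and initial state $s_0$. Action sets may depend on the state. Write $h=1-\gamma=1/H$. The reward $r$ is known and lies in $[0,h]$, so values lie in $[0,1]$. For dynamics $T$ and a policy $\pi$, let $V_T^\pi$ be the value function, $\eta(T,\pi)=V^\pi_T(s_0)$, and $\rho^\pi_T$ the normalized discounted state-action occupancy. We write $\nu[f]=\sum_{s,a}\nu(s,a)f(s,a)$ and $(Tf)(s,a)=\mathbb E_{s'\sim T(s,a)}f(s,a,s')$. Thus $\eta(T,\pi)=H\rho_T^\pi[r]$.

The learner sees $n$ independent triples with $(s,a)\sim\mu$ and $s'\sim T^\star(s,a)$, whose empirical mean is denoted by $\hat{\mathbb E}$. It is given an estimate $\hat\mu$, a threshold $\zeta$, and three classes of size at most $N$: dynamics $\mathcal T$, policies $\Pi$, and functions $\mathcal G\subseteq[0,1]^{\mathcal S}$. It competes with an unknown $\pi^\circ\in\Pi$.

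For budgets $0\le\epsilon_\rho\le\bar\epsilon\le1$, let $\mathcal U(T,\pi)$ be the set of kernels $T'$ with

$$\mathbb E_{(s,a)\sim\rho^\pi_{T'}}\mathrm{TV}(T(s,a),T'(s,a))\le\epsilon_\rho,\qquad \max_{s,a}\mathrm{TV}(T(s,a),T'(s,a))\le\bar\epsilon .$$

The setting of Dong et al. is $\bar\epsilon=1$, where the second condition is empty. Throughout, $\chi=\gamma H^2\epsilon_\rho$. We assume:

- **(M)** $T^\star\in\mathcal U(T^\circ,\pi^\circ)$ for some $T^\circ\in\mathcal T$.
- **(C)** The occupancy $\rho=\rho^{\pi^\circ}_{T^\star}$ puts mass at most $\epsilon_\mu$ on $\{\rho>\zeta\hat\mu/2\}$.
- **(B)** $\mathrm{TV}(\hat\mu,\mu)\le\epsilon_b$.

We also impose one of two conditions on $\mathcal G$:

- **(V)** $V^\pi_{T^\star}\in\mathcal G$ for every $\pi\in\Pi$.
- **(V′)** For all $T\in\mathcal T$ and $\pi\in\Pi$, with $w_{\pi,T}=(\rho_T^\pi/\hat\mu)\,\mathbb I[\rho_T^\pi\le\zeta\hat\mu]$,
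$$\min_{g\in\mathcal G}\big|\mu\big[w_{\pi,T}\,(T-T^\star)(g-V^\pi_{T^\star})\big]\big|\le\epsilon_V .$$

Condition (V′) bounds the local value error of Dong et al. Their printed definition adds the two inner expectations. We subtract them, as the triangle inequality in the proof of their Lemma 3 requires. Note that (V) implies (V′) with $\epsilon_V=0$.

Define the minimax regret

$$\mathfrak R_n=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[\eta(T^\star,\pi^\circ)-\eta(T^\star,\hat\pi)\big]$$

over instances satisfying (M), (C), (B) and (V). Define $\mathfrak R'_n$ likewise with (V′). Learners know the budgets, may randomize, and may return policies outside $\Pi$. The supremum includes all finite state spaces. These quantities therefore describe guarantees that, like (1), do not depend on $|\mathcal S|$.

Theorem 4 of Dong et al., integrated over its failure probability, states that $\mathfrak R_n'$ is at most an absolute constant times (1). We use it only for the upper bound in Theorem 5(a).

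## 4 Main Results

We begin with a substitute for the simulation lemma that survives averaging. Let $\mathcal K_\pi$ be the set of nonnegative measures $\nu(s,a)=\nu(s)\pi(a\mid s)$ of mass at most one. Call $\nu$ a *sub-flow* of $T'$ if, for every $s'$,

$$\nu(s')\le h\,\mathbb I[s'=s_0]+\gamma\sum_{s,a}\nu(s,a)T'(s'\mid s,a).$$

Occupancies satisfy this with equality.

**Lemma 1 (Averaging lemma).** *Let $\xi$ be a finitely supported distribution on $\mathcal U(T,\pi)$. Put $\bar T=\mathbb E_\xi T'$ and $\bar\rho=\mathbb E_\xi\rho^\pi_{T'}$. Then $\bar T$ has a sub-flow $\nu\in\mathcal K_\pi$ with*

$$\nu\le\bar\rho\qquad\text{and}\qquad\|\nu\|_1\ge\frac1{1+\chi}.$$

*Moreover, $\|\rho^\pi_{T'}-\rho^\pi_T\|_1\le2h\chi$ for every $T'\in\mathcal U(T,\pi)$.*

In particular, the value of the average environment is at most $\chi/(1+\chi)$ below the average of the values. Proofs not given in this section are in the Appendix.

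### 4.1 Pessimistic Policy Optimization with Worst-Case Weights

The algorithm tests each $g\in\mathcal G$ with a weighted Bellman residual. It chooses the weights to work against every environment for which the model is locally accurate.

Fix $\lambda\in(0,1/2]$ and put $\varphi(z)=z-\lambda z^2$. For a transition $(s,a,s')$, let $\delta_g=r(s,a)+\gamma g(s')-g(s)$ and

$$F_g^+=\varphi'(g(s))\,\delta_g,\qquad F_g^-=\varphi\big(r(s,a)+\gamma g(s')\big)-\varphi(g(s)),\qquad F_g=\tfrac12(F_g^++F_g^-).$$

All three are at most $|\delta_g|\le1$ in absolute value, and $F_g^\pm=F_g\pm\frac\lambda2\delta_g^2$. The gap between them will absorb the sampling variance.

For a measure $\nu$ and a function $f$ with values in $[-1,1]$, define

$$\nu^\flat=\min\{\nu,\zeta\hat\mu\},\qquad c(\nu)=\|\nu-\nu^\flat\|_1,\qquad J(\nu,f)=\nu^\flat[f]-c(\nu).$$

For each triple $(T,\pi,g)$, consider the payoff

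$$\Phi(\nu,T')=g(s_0)+HJ(\nu,T'F_g^-)-\eta(T',\pi)+2Hc(\rho^\pi_{T'}).$$

It is continuous on the compact set $\mathcal K_\pi\times\mathcal U(T,\pi)$ and does not involve the data.

> **Algorithm 1: Offline RL with worst-case weights**
>
> 1. For each $(T,\pi,g)$, choose $\nu\in\arg\max_{\nu\in\mathcal K_\pi}\min_{T'\in\mathcal U(T,\pi)}\Phi(\nu,T')$. Set $w=\nu^\flat/\hat\mu$, with $0/0=0$.
> 2. Using these triple-dependent $\nu$ and $w$, compute $\mathrm{lb}(T,\pi)=\min_{g\in\mathcal G}\big\{g(s_0)+H\big(\hat{\mathbb E}[wF_g]-c(\nu)\big)\big\}$.
> 3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\max_{T\in\mathcal T}\mathrm{lb}(T,\pi)$.

Lemma 1 supplies a good weight against each mixture of environments. The minimax theorem turns this into one weight that is good against all of them.

**Lemma 2.** *Let $\mathrm{bias}=\min\{\chi/(1+\chi),\,4\chi\bar\epsilon\}$. For every $(T,\pi,g)$,*

$$\max_{\nu\in\mathcal K_\pi}\ \min_{T'\in\mathcal U(T,\pi)}\Phi(\nu,T')\ge-\lambda-\mathrm{bias}.$$

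**Theorem 3.** *Let $\iota=\log(2eN^3)$ and $\lambda=\min\{1/2,\,2\sqrt{H\zeta\iota/n}\}$. Under (M), (C), (B) and (V), the expected regret of Algorithm 1 is at most*

$$\min\Big\{\frac{\chi}{1+\chi},\,4\chi\bar\epsilon\Big\}+2H\epsilon_\mu+4H\zeta\epsilon_b+4\sqrt{\frac{H\zeta\iota}{n}}.$$

The budgets $(\epsilon_\rho,\bar\epsilon)$ affect the tightness of $\mathrm{lb}$ but not its validity. If they are unknown, one can maximize $\mathrm{lb}$ over $k$ candidate pairs, which adds $\log k$ to $\iota$.

### 4.2 Limits of Safe Policy Improvement

Our main result is that the first term of Theorem 3 is sharp.

**Theorem 4 (Error floor).** *Let $\bar\epsilon=1$, $\epsilon_\mu=\epsilon_b=0$ and $0<\epsilon_\rho\le h/2$. Suppose $K=\lfloor\min\{N/2,\zeta/8\}\rfloor\ge2$. For every $n$,*

$$\Big(1-\frac1K\Big)\gamma^2\,\frac{\chi}{1+\chi}\ \le\ \mathfrak R_n\ \le\ \frac{\chi}{1+\chi}+4\sqrt{\frac{H\zeta\iota}{n}}.$$

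The factor $(1-1/K)\gamma^2$ tends to one as $K$ and $H$ grow. At $\epsilon_\rho=1/H^2$, the right model evaluates the comparator to within $1/H$. Yet every learner can be made to lose about half of $V_{\max}$.

The next theorem treats all the terms together.

**Theorem 5.** *Let $\gamma\ge3/4$, $\zeta\ge64$ and $N\ge4$. The following hold for all $n$ and all budgets, up to absolute constants.*

*(a) For $\bar\epsilon=1$,*
$$\mathfrak R_n'\asymp\min\Big\{1,\ H^2\epsilon_\rho+H\epsilon_\mu+H\zeta\epsilon_b+H\epsilon_V+H\sqrt{\zeta\log N/n}\Big\}.$$

*(b) For every $\bar\epsilon\in[\epsilon_\rho,1]$,*
$$\mathfrak R_n\asymp\min\Big\{1,\ H^2\epsilon_\rho\bar\epsilon+H\epsilon_\mu+H\zeta\epsilon_b+\sqrt{H\zeta\log N/n}\Big\}.$$

*The dynamics term is necessary even when $\hat\mu=\mu$, every policy has occupancy at most $\zeta\mu/2$, and $T^\circ$ is within $\epsilon_\rho$ of $T^\star$ at every state-action pair that any policy can reach.*

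Part (a) shows that (1) is minimax optimal. Part (b) shows what stronger assumptions buy. Exact value realizability saves $\sqrt H$ in the statistical term and nothing in the dynamics term. Reducing the dynamics term to the simulation-lemma rate $H\epsilon_\rho$ takes a global error of order $1/H$.

Both algorithms use $\hat\mu$. To see whether they must, let $\mathfrak R_n^{\rm u}$ be the minimax regret when no $\hat\mu$ is supplied. Here we assume (M), (V), $\rho^{\pi^\circ}_{T^\star}\le\zeta\mu/2$, and that the policies in $\Pi$ are deterministic.

**Theorem 6.** *Let $\gamma\ge3/4$, $\zeta\ge64$ and $N\ge4$. If $\epsilon_\rho=0$, then $\mathfrak R_n^{\rm u}\le4\sqrt{H\zeta\iota/n}$. If $\epsilon_\rho>0$, then $\mathfrak R^{\rm u}_n\ge c_0\min\{1,H\bar\epsilon\}$ for every $n$, where $c_0>0$ is an absolute constant.*

The lower bound does not depend on how small $\epsilon_\rho$ is. Since it holds for every $n$, setting aside data to estimate $\mu$ does not help. Some prior knowledge of $\mu$ is needed.

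### 4.3 Illustrative Example

This example proves the lower bound of Theorem 4. The upper bound is Theorem 3.

The state $s_0$ has $K$ actions, and every other state has one. Action $k$ leads into a set $X_k$ of $M$ states, which we call a *cloud*. Each cloud has an exit state $u_k$. There is also an absorbing state $z$ with reward $0$. All other rewards equal $h$.

Fix a rational $\beta\in(0,H\epsilon_\rho]$, so that $\beta\le1/2$. An instance is specified by a good action $j$ and a set $B\subset X_j$ of size $\beta M$.

- **Good action.** Action $j$ leads to a uniform state of $X_j\setminus B$, and these states are absorbing. States of $B$ move to $u_j$, which is absorbing.
- **Bad actions.** Action $k\ne j$ leads to a uniform state of $X_k$. Each such state moves to $u_k$ with probability $\beta$ and otherwise stays. The state $u_k$ moves to $z$.

The distribution $\mu=\hat\mu$ gives mass $1/(2K)$ to each pair $(s_0,k)$ and spreads mass $1/(2K)$ uniformly over each cloud. The class $\Pi$ consists of the $K$ deterministic policies, and $\pi^\circ$ plays $j$.

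**The assumptions hold.** Let $\mathcal T$ contain the $K$ kernels obtained by taking $B=\emptyset$. Along $\pi^\circ$, the $j$-th kernel errs only at $(s_0,j)$, where its error is $\beta$. Its local error is therefore $h\beta\le\epsilon_\rho$.

The comparator's occupancy is at most $2/M$ at each cloud state. Hence $\rho^{\pi^\circ}_{T^\star}\le4K\mu\le\zeta\mu/2$.

Every state of $X_j\cup\{u_j\}$ has value $1$, so the value functions do not depend on $B$. They depend only on $j$ and on whether the policy plays $j$. A class of $2K\le N$ functions therefore satisfies (V).

**A mistake is expensive.** For $k\neq j$ we have $1-V(u_k)=\gamma$. The Bellman equation then gives $1-V(x)=\gamma^2\beta/(h+\gamma\beta)$ for $x\in X_k$. A bad action loses

$$\frac{\gamma^3\beta}{h+\gamma\beta}=\gamma^2\,\frac{\gamma H\beta}{1+\gamma H\beta}.$$

**The good action is hidden.** Draw $j$ and $B$ uniformly. After averaging over $B$, a single sample has the same law for every $j$: entry into each cloud is uniform, and each cloud state exits with probability $\beta$. By Lemma 8, the law of the dataset given $j$ is within $O(n^2/M)$ in total variation of a law that does not depend on $j$. Any learner therefore plays $j$ with probability at most $1/K+O(n^2/M)$. Letting $M\to\infty$ and then $\beta\uparrow H\epsilon_\rho$ proves Theorem 4. ∎

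The model makes an error of size $\beta$ once. To the learner, this looks like a risk of $\beta$ at every step.

**Remark.** For learners that return a member of $\Pi$, the data can also come from a single trajectory. Add a reset action, known to all models and unused by $\Pi$, that draws a state from $\mu$. A behavior policy that alternates resets with actions drawn from $\mu(\cdot\mid s)$ reveals exactly a sequence of independent triples.

## 5 Conclusion

Two questions remain open. Algorithm 1 is information-theoretic, and we do not know whether its sharp floor can be reached efficiently. Our lower bounds also leave open how much long trajectories from a stationary behavior policy can help.

For independent transitions, local misspecification costs $\chi/(1+\chi)$ with $\chi=\gamma\epsilon_\rho/(1-\gamma)^2$. The guarantee of Dong et al. can be improved only in its constants or under stronger assumptions.

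## A Missing Proofs

### A.1 Proof of Lemma 1

Let $(s_t,a_t)_{t\ge0}$ be a trajectory of $\pi$ in the model $T$, and let $\mathbb E$ denote expectation over it. For $T'\in\mathcal U(T,\pi)$, put

$$\ell^{T'}(s,a,s')=\min\Big\{1,\frac{T'(s'\mid s,a)}{T(s'\mid s,a)}\Big\},\qquad L_t^{T'}=\prod_{i<t}\ell^{T'}(s_i,a_i,s_{i+1}).$$

Every path up to $(s_t,a_t)$ satisfies

$$\Pr\nolimits_T(\text{path})\,L_t^{T'}\le\Pr\nolimits_{T'}(\text{path}).\tag{2}$$

**Step 1: One environment.** Let $\mathrm{TV}_i=\mathrm{TV}(T(s_i,a_i),T'(s_i,a_i))$. By (2),

$$\mathbb E[L^{T'}_i-L^{T'}_{i+1}]=\mathbb E[L^{T'}_i\,\mathrm{TV}_i]\le\mathbb E_{T',\pi}[\mathrm{TV}_i].$$

Summing gives

$$\sum_{t\ge1}\gamma^t\,\mathbb E[1-L_t^{T'}]\le\gamma H\sum_{i\ge0}\gamma^i\,\mathbb E_{T',\pi}[\mathrm{TV}_i]\le\gamma H^2\epsilon_\rho=\chi.\tag{3}$$

The measure $h\sum_t\gamma^t\,\mathbb E\big[L_t^{T'}\mathbb I[(s_t,a_t)=\cdot\,]\big]$ lies below both $\rho_T^\pi$ and $\rho_{T'}^\pi$. By (3), its mass is at least $1-h\chi$. This proves the last claim of the lemma.

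**Step 2: The sub-flow.** Let $\bar L_t=\mathbb E_\xi L_t^{T'}$ and $\Lambda_t=\prod_{i=1}^t\bar L_i$, with $\Lambda_0=1$. Define

$$\nu(s,a)=h\sum_{t\ge0}\gamma^t\,\mathbb E\big[\Lambda_t\,\mathbb I[s_t=s,a_t=a]\big].$$

The weight $\Lambda_t\in[0,1]$ is determined before $a_t$ is drawn, so $\nu\in\mathcal K_\pi$. Since $\Lambda_t\le\bar L_t$, inequality (2) gives $\nu\le\bar\rho$.

We also have $\Lambda_{t+1}\le\Lambda_t\,\mathbb E_\xi\ell^{T'}(s_t,a_t,s_{t+1})$. Hence

$$\mathbb E\big[\Lambda_{t+1}\mathbb I[s_{t+1}=s']\big]\le\mathbb E\big[\Lambda_t\,\bar T(s'\mid s_t,a_t)\big].$$

Multiplying by $h\gamma^{t+1}$ and summing shows that $\nu$ is a sub-flow of $\bar T$.

**Step 3: Its mass.** Fix a trajectory, and put $b_t=1-\bar L_t$ and $S=h\sum_{t\ge0}\gamma^t\Lambda_t$. Summation by parts gives

$$1-S=\sum_{t\ge0}\gamma^{t+1}(\Lambda_t-\Lambda_{t+1})=\gamma H\sum_{t\ge0}h\gamma^t\,\Lambda_tb_{t+1}.$$

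The sequence $\Lambda_t$ is nonincreasing and $b_{t+1}$ is nondecreasing. Chebyshev's sum inequality, with probability weights $h\gamma^t$, yields $1-S\le S\sum_{t\ge1}\gamma^tb_t$. Therefore

$$S\ge\Big(1+\sum_{t\ge1}\gamma^tb_t\Big)^{-1}.$$

By Jensen's inequality and (3), $\|\nu\|_1=\mathbb ES\ge1/(1+\chi)$. ∎

### A.2 Proof of Lemma 2

We first record two facts. Since $r+\gamma g(s')=h(Hr)+\gamma g(s')$ and $\varphi$ is concave,

$$F_g^-\ge(1-\lambda)r+\gamma\varphi(g(s'))-\varphi(g(s)).$$

Also $0\le\varphi(g)\le g$. Hence every sub-flow $\nu\in\mathcal K_\pi$ of a kernel $T'$ satisfies

$$g(s_0)+H\nu[T'F_g^-]\ge H\nu[r]-\lambda.\tag{4}$$

Next, $J(\nu,f)=\nu[f]-\sum_{s,a}(\nu-\zeta\hat\mu)_+(1+f)$. So $J$ is concave in $\nu$, and

$$\nu[f]-2c(\nu)\le J(\nu,f)\le\nu[f].\tag{5}$$

The set $\mathcal K_\pi$ is compact and convex. The function $\mathbb E_\xi\Phi(\nu,T')$ is continuous and concave in $\nu$, and affine in the finitely supported distribution $\xi$. Under these conditions $\max_\nu\inf_\xi=\inf_\xi\max_\nu$ (Fan 1953). It therefore suffices to find a good $\nu$ for each $\xi$.

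The function $c$ is monotone and convex, so $c(\nu)\le\mathbb E_\xi c(\rho^\pi_{T'})$ whenever $\nu\le\bar\rho$. For such $\nu$, (5) gives

$$\mathbb E_\xi\Phi(\nu,T')\ge g(s_0)+H\nu[\bar TF_g^-]-H\bar\rho[r].\tag{6}$$

**First choice.** Take $\nu$ from Lemma 1. By (4), the right side of (6) is at least

$$-\lambda-H(\bar\rho-\nu)[r]\ge-\lambda-(1-\|\nu\|_1)\ge-\lambda-\frac{\chi}{1+\chi}.$$

**Second choice.** Take $\nu=\bar\rho$. Since $\mathbb E_\xi(\bar\rho-\rho_{T'}^\pi)=0$,

$$\bar\rho[\bar TF_g^-]=\mathbb E_\xi\,\rho^\pi_{T'}[T'F_g^-]+\mathbb E_\xi\,(\bar\rho-\rho_{T'}^\pi)\big[(T'-T)F_g^-\big].$$

For fixed $(s,a)$, the values of $F_g^-$ lie in an interval of length one, so $|(T'-T)F_g^-|\le\bar\epsilon$. By Lemma 1, $\|\bar\rho-\rho^\pi_{T'}\|_1\le4h\chi$. Applying (4) to each $\rho^\pi_{T'}$ shows that the right side of (6) is at least $-\lambda-4\chi\bar\epsilon$. ∎

### A.3 Proof of Theorem 3

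We may assume $2\sqrt{H\zeta\iota/n}\le1/2$, since otherwise the bound exceeds one.

**Step 1: High probability event.** Fix a triple $(T,\pi,g)$ and let $Z=wF_g$. The weight $w\in[0,\zeta]$ does not depend on the data. We have $|Z|\le\zeta$ and $\mathbb EZ^2\le\zeta\,\mathbb E[w\delta_g^2]$.

Put $\alpha=\lambda/(2\zeta)$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$\mathbb Ee^{\pm\alpha Z}\le\exp\big(\pm\alpha\,\mathbb EZ+\alpha^2\,\mathbb EZ^2\big).$$

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all triples satisfy

$$|\hat{\mathbb E}Z-\mathbb EZ|\le\frac\lambda2\,\mathbb E[w\delta_g^2]+\kappa_0,\qquad\kappa_0=\frac{2\zeta(\log(2N^3)+t)}{\lambda n}.$$

Equivalently,

$$\mu[w\,T^\star F_g^-]-\kappa_0\le\hat{\mathbb E}[wF_g]\le\mu[w\,T^\star F_g^+]+\kappa_0.\tag{7}$$

Replacing $\mu$ by $\hat\mu$ changes each outer expression by at most $2\zeta\epsilon_b$, and $w\hat\mu=\nu^\flat$. With $\kappa=\kappa_0+2\zeta\epsilon_b$, we obtain

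$$J(\nu,T^\star F_g^-)-\kappa\le\hat{\mathbb E}[wF_g]-c(\nu)\le J(\nu,T^\star F_g^+)+\kappa.\tag{8}$$

**Step 2: Validity.** For any $(T,\pi)$, take $g=V^\pi_{T^\star}$. The Bellman equation gives $\nu[T^\star F_g^+]=0$ for all $\nu\in\mathcal K_\pi$. By (5) and (8),

$$\mathrm{lb}(T,\pi)\le\eta(T^\star,\pi)+H\kappa.$$

**Step 3: Tightness.** By (M), Lemma 2 applies to $(T^\circ,\pi^\circ,g)$ with $T'=T^\star$, for every $g$. By (C), $c(\rho^{\pi^\circ}_{T^\star})\le\epsilon_\mu$. Hence (8) gives

$$\mathrm{lb}(T^\circ,\pi^\circ)\ge\eta(T^\star,\pi^\circ)-2H\epsilon_\mu-\lambda-\mathrm{bias}-H\kappa.$$

Since $\hat\pi$ maximizes $\mathrm{lb}$, its regret is at most $\mathrm{bias}+2H\epsilon_\mu+\lambda+2H\kappa$. This bound is affine in $t$, and the algorithm does not depend on $t$. Integrating the tail replaces $t$ by $1$. Finally, $\lambda+4H\zeta\iota/(\lambda n)=4\sqrt{H\zeta\iota/n}$. ∎

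### A.4 A Common Construction for the Lower Bounds

A *gadget* is a set of single-action states with known rewards and an entry state $e$. It has two kernels $P_+$ and $P_-$, a sampling law $m$, and a reported law $\hat m$. Unless stated otherwise, $\hat m=m$.

A gadget may contain a cloud $X$ of $M$ states. The cloud is relabeled by a uniformly random permutation, which acts on $P_\pm$ and on $m$. Everything given to the learner will be invariant under relabeling.

Let $\rho_\pm$ be the normalized occupancies from $e$, and let $\Delta=V_+(e)-V_-(e)\ge0$. Let $Q_\pm$ be the law of $(s,s')$ with $s\sim m$ and $s'\sim P_\pm(s)$, averaged over relabelings. Put

$$D=\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+).$$

Let $d=\lfloor\log_4N\rfloor$. For $\theta\in\{0,1\}^d$, build an MDP as follows. The state $s_0$ moves to a uniform context among $c_1,\dots,c_d$. Action $a\in\{0,1\}$ at $c_i$ enters a separate, independently relabeled copy of the gadget. That copy runs $P_+$ if $a=\theta_i$ and $P_-$ otherwise. Rewards outside the gadgets are zero.

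The distribution $\mu$ puts mass $16/\zeta$ on $s_0$, mass $8/(\zeta d)$ on each $(c_i,a)$, and the measure $16m/(\zeta d)$ on each copy. The remaining mass $1-64/\zeta$ sits on an isolated absorbing state. Define $\hat\mu$ in the same way from $\hat m$. Then

$$\mathrm{TV}(\hat\mu,\mu)=32\,\mathrm{TV}(\hat m,m)/\zeta.$$

The class $\Pi$ consists of the $2^d$ deterministic policies, and $\pi^\circ$ plays $\theta$. On a good copy its occupancy is $\gamma^2\rho_+/d$, while $\zeta\hat\mu/2=8\hat m/d$. The state $s_0$ and the contexts are always covered. So (C) holds whenever $\rho_+$ puts mass at most $\epsilon_\mu$ on $\{\rho_+>8\hat m\}$.

When value functions do not depend on the relabeling, there are at most $4^d\le N$ of them, one for each pair $(\theta,\pi)$. Taking these as $\mathcal G$ gives (V).

**Lemma 7.** *Suppose $D\le\zeta d/(32n)$, and each cloud state occurs in a sample with probability $O(1/M)$. For $M$ large, every learner has expected regret at least $\gamma^2\Delta/8$ on some instance of this construction.*

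*Proof.* Draw $\theta$ uniformly. Flipping $\theta_i$ exchanges $Q_+$ and $Q_-$ in two copies. The averaged one-sample laws before and after the flip therefore have KL divergence $16D/(\zeta d)\le1/(2n)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation.

By Lemma 8, the actual dataset laws are within $3/4$ when $M$ is large. So the learner takes the wrong action at $c_i$ with probability at least $1/8$. Each wrong action costs $\gamma^2\Delta/d$. Summing over $i$ proves the lemma. ∎

### A.5 Proof of Theorem 5

The upper bounds follow from (1), Theorem 3, and the fact that regret is at most one. For the lower bounds, it suffices to treat each term separately, capped at one. Instances satisfying (V) also satisfy (V′).

In the gadgets below, $y_+$ and $y_-$ are absorbing with rewards $h$ and $0$. Other states have reward $h/2$ unless stated otherwise. For $\sigma\in\{+,-\}$, put $W=\sigma(V_\sigma-\frac12)$. Then $W(y_{\pm\sigma})=\pm\frac12$, and the Bellman equation at the states with reward $h/2$ reads $W=\gamma P_\sigma W$.

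**Step 1: The dynamics term.** Assume $\epsilon_\rho>0$. Fix rationals $\beta,\beta'\in(0,1/2]$ and a number $q\in(0,1/6]$ such that $p=\beta q\le h/2$. Let $B\subset X$ have size $\beta'M$. Put

$$\omega=\frac{\gamma p}{2(h+\gamma p)}\le\frac16,\qquad\omega_u=\frac18+\frac{5\omega}4\le\frac13.$$

The kernel $P_\sigma$ is as follows.

- The state $e$ stays with probability $\gamma$. Otherwise it moves to a uniform state of $X\setminus B$.
- Every $x\in X$ moves to $y_\sigma$ with probability $p$. If $x\in B$, it also moves to $y_{-\sigma}$ with probability $q$ and to a state $u$ with probability $4q$. With the remaining probability it stays.
- The state $u$ moves to $y_\sigma$ with probability $\frac12+\omega_u/\gamma$, and otherwise to $y_{-\sigma}$.

Then $W(u)=\omega_u$. We claim that $W=\omega$ on all of $X$. Outside $B$, this follows from $\omega=\gamma(p/2+(1-p)\omega)$. On $B$, the two extra moves cancel, because

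$$q(-\tfrac12-\omega)+4q(\omega_u-\omega)=0.$$

So values do not depend on the relabeling, and (V) holds. Moreover $W(e)=\gamma\omega/(1+\gamma)$, which gives

$$\Delta=\frac{\gamma}{1+\gamma}\cdot\frac{\gamma p}{h+\gamma p}\ge\frac{Hp}5.\tag{9}$$

Let $m$ give mass $1/4$ to each of $e$, $y_+$ and $y_-$. Let it spread mass $\beta/4$ uniformly over $B$ and mass $(1-\beta)/4$ uniformly over $X\setminus B$. Neither $B$ nor $u$ is reachable, so $\rho_\pm\le8m$. Thus every policy has occupancy at most $\zeta\mu/2$.

After averaging over relabelings, entry into the cloud is uniform, and so is a sampled cloud state. That state moves to $y_+$, $y_-$ and $u$ with probabilities $p$, $p$ and $4p$, under either sign. Hence $D=0$.

Let $\mathcal T$ contain, for each $\theta$, the kernel obtained by taking $B=\emptyset$ in every copy. The correct model has error $h\beta'$ at $e$, error $5q$ on $B$, and no error elsewhere.

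Now take $q=\bar\epsilon/6$ and a rational $\beta=\beta'\in[\beta_0/2,\beta_0]$, where

$$\beta_0=\min\{H\epsilon_\rho,\ 1/2,\ h/(2q)\}.$$

Then $m$ is uniform on the cloud, so it can be reported exactly. The model error is at most $\epsilon_\rho$ at every reachable pair and at most $\bar\epsilon$ everywhere. Finally,

$$Hp\ge\frac12\min\Big\{\frac{H^2\epsilon_\rho\bar\epsilon}6,\ \frac{H\bar\epsilon}{12},\ \frac12\Big\}\ge\frac1{24}\min\{1,H^2\epsilon_\rho\bar\epsilon\}.$$

The last step uses $\min\{1,H^2\epsilon_\rho\bar\epsilon\}\le\min\{1,(H\bar\epsilon)^2\}\le H\bar\epsilon$. Lemma 7 and (9) give the dynamics term and the final sentence of the theorem.

**Step 2: The coverage and density terms.** Let $e$ move to $u$ with probability $p$ and otherwise to $y_-$. Let $u$ move to $y_\sigma$. Take $m$ uniform on $\{e,y_+,y_-\}$, and let $\mathcal T$ contain all $2^d$ true kernels. Then $D=0$, $\Delta=\gamma^2p$ and $\rho_+(u)=\gamma hp$.

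The choice $p=\min\{1,H\epsilon_\mu\}$ satisfies (C) and gives the coverage term.

For the density term, report $\hat m=(1-hp/8)\,m+(hp/8)\,\mathbf 1_u$. Then $\rho_+\le8\hat m$ and $\mathrm{TV}(\hat\mu,\mu)=4hp/\zeta$. Take $p=\min\{1,H\zeta\epsilon_b/4\}$.

**Step 3: The statistical term in (b).** Let $e$ stay with probability $\gamma$ and move to $y_{\pm\sigma}$ with probability $h(\frac12\pm p)$. Choose $m$ and $\mathcal T$ as in Step 2. Then $\Delta=2\gamma p/(1+\gamma)$. For $p\le1/4$,

$$D=\frac{4hp}3\log\frac{1/2+p}{1/2-p}\le32hp^2.$$

Apply Lemma 7 with $p=\min\{\frac14,\frac1{32}\sqrt{H\zeta d/n}\}$.

**Step 4: The value and statistical terms in (a).** Replace $y_+$ by two states $y^0$ and $y^1$, both with reward $h$. Let $B\subset X$ have size $M/2$. Fix $p\in[0,1/2]$ and $b\in[0,1/4]$, and define the kernels by this table.

| From | Under $P_+$ | Under $P_-$ |
|---|---|---|
| $e$ | uniform on $X$ | uniform on $B$ |
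| $x\in B$ | $y^0$ w.p. $\frac12$, else $y_-$ | $y^0$ w.p. $\frac12-p$, else $y_-$ |
| $x\in X\setminus B$ | $y^0$ w.p. $\frac12$, else $y_-$ | $y^0$ w.p. $\frac12+p$, else $y_-$ |
| $y^0$ or $y^1$ | $y^1$ w.p. $\frac12$, else $y^0$ | $y^1$ w.p. $\frac12-b$, else $y^0$ |

Let $m$ give mass $1/5$ to each of $e,y^0,y^1,y_-$ and spread $1/5$ uniformly over $X$. Then $\rho_+\le5m$ and $\Delta=\gamma^2p$. The averaged laws differ only in the last row, so

$$D\le b\log\frac{1/2+b}{1/2-b}\le8b^2.$$

Let $\mathcal T=\{T\}$, where $T$ runs $P_+$ in every copy. This model is exact along $\pi^\circ$. Let $\mathcal G=\{g\}$, where $g$ is the indicator of the states $y^1$.

We check (V′). Fix $\pi\in\Pi$, and let $f$ be the fraction of contexts at which it is wrong. No weight is truncated, so $w_{\pi,T}\,\mu=\rho_T^\pi$. Since $\rho_+(\{y^0,y^1\})=\gamma^2/2$,

$$\rho_T^\pi[(T-T^\star)g]=\gamma^4fb/2.$$

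The simulation lemma (Dong et al. 2023, Lemma 1) states that

$$\eta(T,\pi)-\eta(T^\star,\pi)=\gamma H\,\rho^\pi_T[(T-T^\star)V^\pi_{T^\star}].$$

The left side equals $\gamma^4fp$. The quantity in (V′) is therefore $\gamma^3f\,|hp-\gamma b/2|$. Choose

$$b_0=\min\Big\{\frac14,\ \frac1{16}\sqrt{\frac{\zeta d}n}\Big\},\qquad p=\min\Big\{\frac12,\ H\epsilon_V+\frac{\gamma Hb_0}2\Big\},\qquad b=\min\Big\{b_0,\ \frac{2hp}\gamma\Big\}.$$

Then $0\le hp-\gamma b/2\le\epsilon_V$, so (V′) holds. Also $D\le\zeta d/(32n)$. Lemma 7 gives regret at least $\gamma^4p/8$, which is of order $\min\{1,H\epsilon_V+H\sqrt{\zeta\log N/n}\}$. ∎

### A.6 Proof of Theorem 6

**Upper bound.** Run Algorithm 1 without the term $c(\nu)$, using the weights

$$w(s,a)=\zeta\,\mathbb I\big[\rho_T^\pi(s,a)>0\ \text{ and }\ (TF_g^-)(s,a)>0\big].$$

These use neither $\mu$ nor the data, so (7) still holds.

For validity, take $g=V^\pi_{T^\star}$. The policy $\pi$ is deterministic, so $T^\star F_g^+$ vanishes on the support of $w$. Hence $\mathrm{lb}(T,\pi)\le\eta(T^\star,\pi)+H\kappa_0$.

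For tightness, put $\rho=\rho^{\pi^\circ}_{T^\star}$. Since $\epsilon_\rho=0$, we have $T^\circ=T^\star$ on the support of $\rho$, and $\rho^{\pi^\circ}_{T^\circ}=\rho$. For every $g$, coverage gives

$$\mu[w\,T^\star F_g^-]=\sum_{(s,a):\,\rho(s,a)>0}\zeta\mu(s,a)\,\big(T^\star F_g^-(s,a)\big)_+\ge\rho[T^\star F_g^-].$$

By (4) and (7), $\mathrm{lb}(T^\circ,\pi^\circ)\ge\eta(T^\star,\pi^\circ)-\lambda-H\kappa_0$. We conclude as in Section A.3.

**Lower bound.** Use the gadget of Step 1 in Section A.5. Take $\beta=1/2$, $q=\min\{\bar\epsilon/6,h\}$, and a positive rational $\beta'\le\min\{1/2,H\epsilon_\rho\}$.

The sampling law now depends on the hidden set, which is allowed because it is not reported. Conditions (M) and (V), coverage, and $D=0$ follow as in that step. Each cloud state occurs in a sample with probability $O(1/(\beta'M))$, and $\beta'$ is fixed as $M$ grows. Lemma 7 and (9) give regret at least $\gamma^2Hq/80$, which is of order $\min\{1,H\bar\epsilon\}$. ∎

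## B Helper Lemma

The following is a standard birthday argument.

**Lemma 8.** *Suppose the state space contains disjoint clouds of size $M$. Let $Q$ be a law on triples $(s,a,s')$ under which each given cloud state occurs with probability at most $C/M$. Let $\tau$ permute each cloud uniformly and independently. Then*

$$\mathrm{TV}\Big(\mathbb E_\tau\big[(\tau Q)^{\otimes n}\big],\ \big(\mathbb E_\tau[\tau Q]\big)^{\otimes n}\Big)\le\frac{(C+2)\,n^2}M.$$

*Proof.* Draw $z_1,\dots,z_n$ independently from $Q$. The first law is that of $(\tau z_i)_i$. The second is that of $(\tau_iz_i)_i$, where the $\tau_i$ are independent copies of $\tau$.

Each sample contains at most two cloud states. So the probability that some two samples share a cloud state is at most $\binom n2\,2C/M$.

Fix samples that share none. After the independent relabelings, some two of them share a cloud state with probability at most $\binom n2\,4/M$. Conditional on this not happening, the distinct states of each cloud receive uniformly random distinct labels. That is exactly their law under the common permutation $\tau$. Adding the two probabilities proves the lemma. ∎
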